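# STOCHASTIC APPROXIMATION UNDER DEPENDENT NOISES AND DEPENDENT OR NONRANDOM PARAMETERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A minimum point is estimated from noisy values of functions of smoothness $\beta\ge2$ in fixed dimension. The functions change with an unobserved parameter. The noises have bounded second moments, and each probing perturbation is independent of the past and present disturbances. We remove the assumption that the parameters are independent. For a nonrandom sequence of uniformly smooth, strongly convex functions, an algorithm with heavy-tailed probing estimates the interior minimum point of their average. It keeps the mean square rate $n^{-(\beta-1)/\beta}$ if the minimum points of the running averages settle at the rate $n^{-1/(2\beta)}$. For slower settling we determine the attainable errors up to constant factors. For identically distributed parameters whose covariances decay with exponent $q\in(0,1)$, under the classical conditions on the gradients, the same algorithm has the optimal rate $n^{-\min\{q,(\beta-1)/\beta\}}$. In both cases it converges with probability one.

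## 1. INTRODUCTION

Let $f_\tau$ be unknown functions of $d$ variables with Hölder smoothness $\beta\ge2$. At time $t$ one chooses a point $x_t$ and observes $y_t=f_{\tau_t}(x_t)+\xi_t$. Neither the parameter $\tau_t$ nor the noise $\xi_t$ is seen. Throughout,

$$\gamma=\frac{\beta-1}{\beta},\qquad \nu=\frac{2(\beta-1)}{2\beta+d},\qquad h_t=t^{-1/(2\beta)},\qquad F_n=\frac1n\sum_{t=1}^n f_{\tau_t}.$$

For a fixed function and independent noises, Polyak and Tsybakov [2] found the optimal mean square rate $n^{-\gamma}$ for the minimum point. Granichin [1] obtained this rate, and convergence with probability one, for dependent noises and a random parameter. His proof averages $\tau_t$ over its law given the past, so the parameters are in effect independent. Equality of their laws is not enough, as the case $\tau_1=\tau_2=\dots$ shows.

Later work found the sharp dependence on the dimension, $(d^2/n)^\gamma$, for a fixed function [3–5]. Markov parameters with a finite mixing time are treated in [6], and long-range dependence in root finding in [7]. For arbitrary sequences of functions there are regret bounds [8]. These do not locate the minimum point of $F_n$, since a method that follows the changing functions can have small regret without approaching that point.

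This paper gives one bound, Theorem 1, that requires no probabilistic model for $\{\tau_t\}$. It has two main uses.

The first concerns nonrandom sequences of uniformly smooth, strongly convex functions whose averages $F_t$ have interior minimum points $\theta_t^*$. Suppose $|\theta_t^*-\theta_n^*|\le Sh_t$ for $t\le n$, where $1\le S\le n^{1/(2\beta)}$. Then the minimax mean square error for $\theta_n^*$ has order $n^{-\gamma}S^{d\nu}$. This connects the rate of [1,2] with the rate $n^{-\nu}$ of passive design [9]. When $S$ is unknown, a convergence test for a series decides which errors are attainable (Section 4).

The second concerns the original target of [1], under the conditions on the functions imposed there. The rate $n^{-\gamma}$ survives nonsummable covariances of the parameters, down to the decay exponent $\gamma$, and this threshold is exact (Section 5). The conclusion of [1] is a special case.

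The closest ideas come from best-arm identification in changing environments, by Abbasi-Yadkori et al. [10] for finitely many arms and by Xiong et al. [11] for linear models. From [10] we take slowly decaying sampling probabilities, inverse probability weighting, and lower bounds based on a switch of the environment. The kernels follow [2], and geometrically decreasing steps are classical [12].

Our constants may grow exponentially with $d$, so we do not recover the dimension factor of [3–5]. Unlike the recursion in [1], our algorithm stores its measurements.

## 2. PROBLEM STATEMENT

Let $\Theta\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter $D$. Measurements are allowed in its closed $\Delta$-neighbourhood $\Theta'$, where $\Delta>0$. The algorithm generates i.i.d. probing vectors $\zeta_t$. We assume the following.

1. The function $f_\tau(x)$ is jointly measurable and $\ell$ times differentiable in $x$, where $\beta=\ell+\alpha\ge2$ and $0<\alpha\le1$. For all $\tau$, $\theta\in\Theta$ and $z\in\Theta'$,
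$$\Big|f_\tau(z)-\sum_{|m|\le\ell}\frac{D^mf_\tau(\theta)}{m!}(z-\theta)^m\Big|\le L|z-\theta|^\beta,\qquad |f_\tau(z)|\le B,\qquad|\nabla f_\tau(\theta)|\le B.$$

2. $\mathbb E\xi_t^2\le\sigma^2$, and $\zeta_t$ is independent of the $\sigma$-field $\mathcal G_t$ generated by $\zeta_1,\dots,\zeta_{t-1}$, $\tau_1,\dots,\tau_t$ and $\xi_1,\dots,\xi_t$.

Fix $0<\delta\le A$. Call a vector field $g:\Theta\to\mathbb R^d$ *regular at* $a\in\Theta$ if

$$(\theta-a,g(\theta))\ge\delta|\theta-a|^2,\qquad |g(\theta)|\le A|\theta-a|\qquad\text{for all }\theta\in\Theta.$$

We want to estimate points $\theta_n^*\in\Theta$ for which $\nabla F_n$ is close to a field $g_n$ regular at $\theta_n^*$. The algorithm knows neither $\theta_n^*$ nor $g_n$. There are two main examples.

* A *convex sequence* is a nonrandom sequence of functions that satisfy condition 1, are $\delta$-strongly convex with $A$-Lipschitz gradients on $\Theta$, and are such that each $\nabla F_t$ vanishes at some $\theta_t^*\in\Theta$. Here $g_t=\nabla F_t$.
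* For identically distributed parameters, $g_t=\mathbb E\nabla f_{\tau_1}$ and $\theta_t^*=\theta_*$ do not depend on $t$.

The movement of the targets, in units of the probing amplitude, is

$$S_n=\max\Big\{1,\ \max_{1\le t\le n}\frac{|\theta_t^*-\theta_n^*|}{h_t}\Big\}.$$

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\beta,L,B,A,\delta,\sigma,\Theta,\Delta$.

## 3. MAIN RESULT

**Probing.** Choose weights $w_k\ge0$, $k=0,1,\dots$, with sum one and $w_0\ge1/2$. With probability $w_k$, let $\zeta_t$ be a standard $d$-dimensional Cauchy vector multiplied by $2^k$. Its density is $p(|z|)$, where

$$p(s)=c_d\sum_{k\ge0}w_k2^{-kd}(1+4^{-k}s^2)^{-(d+1)/2}.$$

The function $p$ decreases, while $s^{d+1}p(s)$ increases. Uniformly in the weights,

$$p(\lambda s)\ge\lambda^{-d-1}p(s)\ \ (\lambda\ge1),\qquad c(1+s)^{-d-1}\le p(s)\le C,\qquad p(2^k)\ge cw_k2^{-kd}.\tag{1}$$

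Start from a fixed $\theta_0\in\Theta$ and measure at

$$x_t=\theta_{t-1}+h_t\zeta_t.\tag{2}$$

If $x_t\notin\Theta'$, time $t$ passes without a measurement and we put $y_t=0$.

**Gradient estimates.** Let $K:\mathbb R^d\to\mathbb R^d$ vanish outside the unit ball and satisfy $\int K(z)P(z)\,dz=\nabla P(0)$ for every polynomial $P$ of degree at most $\ell$. On the ball we take the components of $K$ to be the polynomials that represent these linear functionals in $L^2$.

For $s\ge0$ and $v>0$, let $u(s,v)$ be the positive root of

$$u^{d+2}p(s+u)=1/v.$$

Since $u^{d+1}p(s+u)$ increases in $u$, the root is unique. It decreases from $\infty$ to $0$ as $v$ grows. For $x\in\Theta$ define

$$H_t=H_t(x,v)=h_t\,u\big(|x-\theta_{t-1}|/h_t,\ v\big),$$

$$G_n(x,v)=\frac1n\sum_{t\le n:\ H_t\le\Delta}\frac{y_t\,h_t^d}{H_t^{d+1}\,p(|\zeta_t|)}K\Big(\frac{x_t-x}{H_t}\Big),\qquad Q_n(x,v)=\frac{L_1}{n}\sum_{t\le n}H_t^{\beta-1},\tag{3}$$

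where $L_1=\max\{L\int|K|,\ B\Delta^{1-\beta}\}$. The parameter $v$ will control the variance of $G_n$, and the observable quantity $Q_n$ will bound its bias.

**The estimate.** Put

$$\mu=\delta/A^2,\qquad \kappa=\delta^2/(10A^2),\qquad r_i=D(1-\kappa)^i.$$

Let $\mathcal N_i$ be a maximal $\kappa r_i$-separated subset of $\Theta$, and fix $z_0\in\mathcal N_0$. After time $n$, run the following search on the stored data for $i=0,1,\dots$, as long as $r_i>1/n$:

$$\begin{aligned}&v_i=\text{the least }v\in\{2^j:j\in\mathbb Z\}\text{ with }\mu Q_n(z_i,v)\le\kappa r_i,\\ &z_{i+1}=\text{a point of }\mathcal N_{i+1}\text{ nearest to }\mathcal P_\Theta\big(z_i-\mu\,\mathcal P_iG_n(z_i,v_i)\big).\end{aligned}\tag{4}$$

Here $\mathcal P_\Theta$ and $\mathcal P_i$ are the projections onto $\Theta$ and onto the ball $\{|z|\le Ar_i\}$. Ties are broken in a fixed order. The last point obtained is $\theta_n$.

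For the analysis, put

$$X_{n,i}=\{x\in\mathcal N_i:|x-\theta_n^*|\le r_i\},\qquad b_n=\sup_{i\ge0}\ \max_{x\in X_{n,i}}|\nabla F_n(x)-g_n(x)|.$$

Comparison of volumes shows that $X_{n,i}$ has at most $(1+2/\kappa)^d$ points. For a convex sequence, $b_n=0$.

**Theorem 1.** *Let conditions 1–2 hold, and let $g_t$ be regular at $\theta_t^*$ for every $t$. Algorithm (2)–(4) has the following properties.*

*(a) If the points $\theta_t^*$ are nonrandom, then for every $n$*

$$\mathbb E|\theta_n-\theta_n^*|^2\le Cn^{-\gamma}\Big(p(S_n)^{-\nu}+\max_{t\le n}t^\gamma\,\mathbb Eb_t^2\Big).\tag{5}$$

*The constant does not depend on the weights.*

*(b) Even if the points $\theta_t^*$ are random, $|\theta_n-\theta_n^*|\to0$ with probability one on the event that $\nabla F_n(x)-g_n(x)\to0$ for all $x\in\bigcup_i\mathcal N_i$.*

For example, take $w_k=6\pi^{-2}(k+1)^{-2}$. For every convex sequence the error tends to zero with probability one, and

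$$\mathbb E|\theta_n-\theta_n^*|^2\le Cn^{-\gamma}\big(S_n^d\ln^2(2S_n)\big)^\nu.\tag{6}$$

If $|\theta_t^*-\theta_\infty|=O(t^{-a})$ for some point $\theta_\infty$, the right side is

$$O(n^{-\gamma})\ \text{ for }a\ge\frac1{2\beta},\qquad O\Big(\Big(\frac{\ln^2n}{n^{1+ad}}\Big)^{\nu}\Big)\ \text{ for }0\le a<\frac1{2\beta}.$$

The algorithm does not use $a$. Thus the classical rate holds even while the target moves on the scale $n^{-1/(2\beta)}$. For $\beta>2$ this scale is much larger than the error $n^{-\gamma/2}$.

*Proof.* **Step 1: bias and variance.** We show that, for fixed $x\in\Theta$ and $v>0$, there is a martingale $nM_n(x,v)$ such that

$$|G_n(x,v)-\nabla F_n(x)-M_n(x,v)|\le Q_n(x,v),\qquad\mathbb E|M_n(x,v)|^2\le Cvn^{-\gamma}.\tag{7}$$

The variables $\theta_{t-1},H_t,\tau_t,\xi_t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the point $x_t$ has density $h_t^{-d}p(|\cdot-\theta_{t-1}|/h_t)$. If $H_t\le\Delta$, the $t$-th summand of $nG_n$ therefore has conditional mean

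$$H_t^{-1}\int\big(f_{\tau_t}(x+H_tz)+\xi_t\big)K(z)\,dz.$$

The noise drops out because $\int K=0$. By condition 1, this mean is within $L_1H_t^{\beta-1}$ of $\nabla f_{\tau_t}(x)$. If $H_t>\Delta$, the summand is absent, and $|\nabla f_{\tau_t}(x)|\le B\le L_1H_t^{\beta-1}$. Define $nM_n$ as the sum of the conditionally centred summands. This gives the first inequality.

Put $s=|x-\theta_{t-1}|/h_t$ and $u=u(s,v)$. The summand vanishes unless $|\zeta_t|\le s+u$. Its conditional second moment is thus at most

$$(B+|\xi_t|)^2\frac{h_t^d\int|K|^2}{H_t^{d+2}\,p(s+u)}=(B+|\xi_t|)^2\,v\,h_t^{-2}\int|K|^2.$$

Since $\sum_{t\le n}h_t^{-2}\le n^{2-\gamma}$, the second inequality follows.

**Step 2: the search.** Call step $i$ of (4) *good* if

$$\mu|\nabla F_n(z_i)-g_n(z_i)|\le\kappa r_i,\qquad\mu|M_n(z_i,v_i)|\le\kappa r_i.$$

We claim that

$$\text{if steps }0,\dots,i-1\text{ are performed and good, then }|z_i-\theta_n^*|\le r_i\text{ and }|\theta_n-\theta_n^*|\le3r_i/\kappa.\tag{8}$$

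The first inequality holds for $i=0$. Suppose it holds for $i$ and that step $i$ is good. Regularity gives

$$|z_i-\mu g_n(z_i)-\theta_n^*|\le(1-\delta^2/A^2)^{1/2}r_i\le(1-5\kappa)r_i.$$

It also gives $|g_n(z_i)|\le Ar_i$, so $\mathcal P_i$ fixes $g_n(z_i)$. By (7) and the choice of $v_i$,

$$\mu|\mathcal P_iG_n(z_i,v_i)-g_n(z_i)|\le3\kappa r_i.$$

Projection onto $\Theta$ does not increase the distance to $\theta_n^*$, and rounding adds at most $\kappa r_{i+1}$. Hence $|z_{i+1}-\theta_n^*|\le(1-\kappa)r_i=r_{i+1}$.

Every step $j$, good or not, has length at most $\mu Ar_j+\kappa r_{j+1}\le2r_j$. The steps from $i$ onward therefore have total length at most $2r_i/\kappa$. This proves (8).

**Step 3: the bandwidth.** Let $S\ge1$, $V=p(S)^{-\nu}$ and $U=p(S)^{-1/(2\beta+d)}$, so that $U^{2\beta-2}=V$. We claim that for $0<\eta\le1$, $\lambda\ge1$, $s'\ge0$ and $s\le S+s'$,

$$u(s,V/\lambda)\le\eta s'+C_\eta\lambda U.\tag{9}$$

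Write $u=u(s,V/\lambda)$. We may assume $u>\max\{\eta s',U\}$. Then $s+u\le(2/\eta)(S+u)$. By (1), $U\le CS^{(d+1)/(2\beta+d)}\le CS$, and so $p(S+U)\ge cp(S)$. Using (1) and the monotonicity of $u^{d+1}p(S+u)$, we get

$$\frac\lambda V=u^{d+2}p(s+u)\ge\Big(\frac\eta2\Big)^{d+1}u\,U^{d+1}p(S+U)\ge c\,\eta^{d+1}\frac uU\,U^{d+2}p(S)=c\,\eta^{d+1}\frac{u}{UV}.$$

This is (9).

**Step 4: proof of (a).** Fix $n$. Put $\theta_0^*=\theta_0$ and $e_t=|\theta_t-\theta_t^*|$. Take $S=(3+D)S_n$, and define $V,U$ as in Step 3. By (1), $c\le V\le Cp(S_n)^{-\nu}$.

For $1\le t\le m\le n$ we have $|\theta_{t-1}^*-\theta_m^*|\le Sh_t$. Indeed, this distance is at most $D$ when $t=1$, and at most $2S_nh_{t-1}\le3S_nh_t$ otherwise.

Consider the search after time $m\le n$, and write

$$\varepsilon_m=(Vm^{-\gamma})^{1/2},\qquad\bar e_m=\frac1m\sum_{t<m}e_t.$$

For $x\in X_{m,i}$ we have $|x-\theta_{t-1}|\le Sh_t+r_i+e_{t-1}$. By (9),

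$$H_t(x,V/\lambda)\le\eta(r_i+e_{t-1})+C_\eta\lambda Uh_t.$$

Now $\beta-1\ge1$, $r_i+e_{t-1}\le2D$, and $m^{-1}\sum_{t\le m}h_t^{\beta-1}\le2m^{-\gamma/2}$. Hence, for $\lambda\ge1$,

$$\mu Q_m(x,V/\lambda)\le C_1\eta(r_i+\bar e_m)+C'_\eta\lambda^{\beta-1}\varepsilon_m,\tag{10}$$

where $C_1$ does not depend on $\eta$.

Fix $\eta$ so that $C_1\eta(1+12/\kappa)\le\kappa/2$. Define nonrandom numbers $\lambda_i$ by $C'_\eta\lambda_i^{\beta-1}\varepsilon_m=\kappa r_i/2$. They form a geometric progression with ratio $(1-\kappa)^{1/(\beta-1)}$, and $\lambda_i\ge1$ exactly when $r_i\ge C_2\varepsilon_m$, where $C_2=2C'_\eta/\kappa$. By (10) and the monotonicity of $Q_m$ in $v$,

$$z_i\in X_{m,i},\quad r_i\ge\max\{C_2\varepsilon_m,\ \kappa\bar e_m/12\}\quad\Longrightarrow\quad v_i\le2V/\lambda_i.\tag{11}$$

The pair $(z_i,v_i)$ depends on all the data. We therefore sum over its possible values:

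$$Z_m^2=\sum_{i:\ \lambda_i\ge1}\ \sum_{x\in X_{m,i}}\ \sum_{j\in\mathbb Z:\ 2^j\le2V/\lambda_i}|M_m(x,2^j)|^2.$$

All three index sets are nonrandom. Thus (7) gives

$$\mathbb EZ_m^2\le C\varepsilon_m^2\sum_{i:\ \lambda_i\ge1}\lambda_i^{-1}\le C\varepsilon_m^2.$$

Put

$$\rho=\max\{1/m,\ C_2\varepsilon_m,\ \kappa\bar e_m/12,\ \mu b_m/\kappa,\ \mu Z_m/\kappa\}.$$

Every step with $r_i>\rho$ is performed, and by induction it is good. Indeed, (8) gives $z_i\in X_{m,i}$, so $|\nabla F_m(z_i)-g_m(z_i)|\le b_m$, and (11) gives $|M_m(z_i,v_i)|\le Z_m$.

Apply (8) at the first $i$ with $r_i\le\rho$. Since $1/m\le C\varepsilon_m$,

$$e_m\le3\rho/\kappa\le C(\varepsilon_m+b_m+Z_m)+\bar e_m/4.\tag{12}$$

Let $W=\max_{m\le n}m^{\gamma/2}\|e_m\|_{L^2}$, which is finite. Then $\|\bar e_m\|_{L^2}\le2Wm^{-\gamma/2}$. Taking $L^2$ norms in (12) yields

$$W\le C\Big(V^{1/2}+\max_{m\le n}m^{\gamma/2}\|b_m\|_{L^2}\Big)+W/2.$$

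This proves (5).

**Step 5: proof of (b).** For all $x\in\Theta$ and $t\le n$ we have $|x-\theta_{t-1}|/h_t\le1+D/h_n$. The numbers $V_n=p(1+D/h_n)^{-\nu}$ increase with $n$. By (1),

$$V_nn^{-\gamma}\le Cn^{-\chi},\qquad\chi=\gamma\,\frac{2\beta-1}{2\beta+d}>0.$$

Inequality (9) with $s'=0$ and $\eta=\lambda=1$ gives $Q_n(x,V_n)\le Cn^{-\chi/2}$. Hence, for each fixed $i$, we have $v_i\le2V_n$ for all large $n$.

For fixed $x$, Doob's $L^2$ inequality and (7) give

$$\mathbb E\sum_{j:\ 2^j\le2V_{2^k}}\ \max_{2^{k-1}<n\le2^k}|M_n(x,2^j)|^2\le C2^{-k\chi}.$$

These bounds are summable in $k$, and each $\mathcal N_i$ is finite. So with probability one $M_n(z_i,v_i)\to0$ for every $i$. On the event in (b), any fixed number of initial steps is therefore good for all large $n$. By (8), $\limsup_n|\theta_n-\theta_n^*|\le3r_i/\kappa$ for every $i$. ∎

## 4. OPTIMALITY OF THE ALGORITHM

By a *procedure* we mean any rule, possibly randomized, that chooses each $x_t\in\Theta'$ from the earlier data and forms estimates $\hat\theta_n$. In this section the noises are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the procedure's randomization. To exclude degenerate classes, assume

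$$A\ge3\delta,\qquad L\ge2\delta,\qquad B\ge3\delta(1+D+\Delta)^2.\tag{13}$$

Let $R_n(S)$ be the supremum of $\mathbb E|\hat\theta_n-\theta_n^*|^2$ over convex sequences of length $n$ with $S_n\le S$. By (1) and (5), our algorithm satisfies

$$R_n(2^k)\le Cn^{-\gamma}(2^{kd}/w_k)^\nu.\tag{14}$$

The next theorem shows that every procedure obeys a constraint of the same form as $\sum w_k=1$.

**Theorem 2.** *Under (13) and Gaussian noise, every procedure satisfies, for all $n\ge2$,*

$$\sum_{k:\ 1\le2^k\le n^{1/(2\beta)}}2^{kd}\big(n^\gamma R_n(2^k)\big)^{-1/\nu}\le C.\tag{15}$$

*This remains true if only sequences with one change of the function are allowed.*

*Proof.* After a translation, $\Theta$ contains the ball $\{|x|\le6c_0\}$ for some $0<c_0\le1/4$. Put $\varrho_k=c_02^kh_n$, so that $\varrho_k\le c_0$ for the indices in (15). The shells $\{\varrho_k<|x|<2\varrho_k\}$ are disjoint.

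Fix a smooth function $\varphi$ supported in the open unit ball, with $|\varphi|\le1$ and $\varphi(z)=z_1$ for $|z|\le1/2$. For $0<H\le1$ put

$$\psi(x)=c_1H^\beta\varphi((x-a)/H).$$

Since $\beta\ge2$, we can choose $c_1>0$, independently of $a$ and $H$, so that

$$|\psi|\le\delta,\qquad|\nabla\psi|\le\delta H/2,\qquad\|\nabla^2\psi\|\le\delta,$$

and so that the Taylor remainder of $\psi$ satisfies the bound in condition 1 with constant $L/2$.

Suppose the open ball $\mathcal B$ with centre $a$ and radius $H$ lies in the $k$-th shell. Put $m=\lceil n/2\rceil$ and $a'=an/(n-m)$. Then $|a'|\le3|a|$, so $a'\in\Theta$. Consider two sequences, indexed by $j=0,1$:

$$f_t^{(j)}(x)=\begin{cases}\delta|x|^2+j\psi(x),&t\le m,\\ \delta|x-a'|^2,&t>m.\end{cases}$$

By (13), these functions satisfy condition 1 and have Hessians between $\delta I$ and $AI$. Their averages satisfy

$$\nabla F_t^{(j)}(x)=2\delta(x-a_t)+j\,\frac{\min\{t,m\}}t\nabla\psi(x),$$

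where $a_t$ lies on the segment $[0,a]$ and $a_n=a$. Each minimum point is within $H/4$ of $a_t$, and hence within $2\varrho_k$ of the origin. So both are convex sequences with $S_n\le2^k$. Since $\psi$ is linear within $H/2$ of $a$, the distance between their final minimum points is

$$\frac mn\cdot\frac{c_1H^{\beta-1}}{2\delta}\ge\frac{c_1H^{\beta-1}}{4\delta}.$$

Let $N(\mathcal B)$ be the expected number of the points $x_1,\dots,x_m$ that fall in $\mathcal B$ when the measured function is $\delta|x|^2$. The measure $N$ has total mass at most $n$. It does not depend on $a$, $H$ or $k$, because the change occurs only after time $m$.

By the chain rule, the Kullback–Leibler divergence between the two laws of the data satisfies

$$\mathrm{KL}(P_0\|P_1)=\frac1{2\sigma^2}\sum_{t\le m}\mathbb E_0\psi(x_t)^2\le\frac{c_1^2H^{2\beta}N(\mathcal B)}{2\sigma^2}.$$

If this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, the error is then at least half the distance between the minimum points with probability at least $1/4$. So $R_n(2^k)\ge c_2H^{2\beta-2}$, where $c_2=c_1^2/(256\delta^2)$.

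Indices with $R_n(2^k)=\infty$ contribute nothing to (15). For the others, take any $H_k$ with $c_2H_k^{2\beta-2}>R_n(2^k)$. By the preceding paragraph, every ball of radius $H_k$ in the $k$-th shell has $N(\mathcal B)\ge cH_k^{-2\beta}$. If $H_k\le\varrho_k/4$, the shell contains at least $c(\varrho_k/H_k)^d$ disjoint such balls. Therefore

$$\sum_{k:\ H_k\le\varrho_k/4}\varrho_k^dH_k^{-2\beta-d}\le Cn.$$

Each remaining index has $\varrho_k^dH_k^{-2\beta-d}\le C\varrho_k^{-2\beta}\le Cn2^{-2\beta k}$. So the same bound holds for the whole sum.

Finally, let $c_2H_k^{2\beta-2}$ decrease to $R_n(2^k)$. Since $\varrho_k^d/n=c_0^d2^{kd}n^{-\gamma/\nu}$, we obtain (15). ∎

**Corollary.** *In the setting of Theorem 2 the following hold.*

*(i) For $n\ge2$ and $1\le S\le n^{1/(2\beta)}$, the infimum of $R_n(S)$ over all procedures lies between $cn^{-\gamma}S^{d\nu}$ and $Cn^{-\gamma}S^{d\nu}$.*

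*(ii) Given positive numbers $\Phi_k$, a procedure with $R_n(2^k)=O(n^{-\gamma}\Phi_k)$ uniformly in $n$ and $k$ exists if and only if*

$$\sum_{k\ge0}2^{kd}\Phi_k^{-1/\nu}<\infty.$$

*(iii) For every procedure and every $n\ge2$, there are weights for which the risk $R_n(2^k)$ of algorithm (2)–(4) is at most $C$ times that of the procedure, simultaneously for all indices $k$ in (15).*

*Proof.* For the lower bound in (i), keep the term $k=\lfloor\log_2S\rfloor$ in (15). For the upper bound, use (14) with half of the weight at $k=\lceil\log_2S\rceil$.

Necessity in (ii) follows from (15) as $n\to\infty$. For sufficiency, let $\omega_k$ be the terms of the series, and use (14) with

$$w_k=\tfrac12\mathbf 1_{\{k=0\}}+\frac{\omega_k}{2\sum_j\omega_j}.$$

For (iii), use the same formula with $\omega_k$ the terms of (15). If they all vanish, there is nothing to prove. ∎

In particular, the factor $\ln^2(2S_n)$ in (6) can be replaced by $\ln^{1+\epsilon}(2S_n)$ for any $\epsilon>0$, with other weights and a constant depending on $\epsilon$. No procedure can replace it by $\ln(2S_n)$.

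## 5. PARAMETER WITH LONG MEMORY

We return to the target of [1]. Let the $\tau_t$ be identically distributed. Suppose that $g=\mathbb E\nabla f_{\tau_1}$ is regular at $\theta_*$, and that

$$|\nabla f_\tau(\theta)-\nabla f_\tau(\theta_*)|\le A|\theta-\theta_*|\qquad\text{for all }\tau\text{ and }\theta\in\Theta.\tag{16}$$

Both properties follow from conditions 2–4 of [1]. In place of independence, assume only that for some $0<q<1$ and $\Gamma\ge1$, and every measurable $\phi$ with $|\phi|\le1$,

$$|\operatorname{Cov}(\phi(\tau_s),\phi(\tau_t))|\le\Gamma(1+|t-s|)^{-q}.\tag{17}$$

This condition involves only pairs of parameters, and its right side is not summable. Constants in this section may also depend on $q$ and $\Gamma$.

**Theorem 3.** *Under conditions 1–2 and the assumptions of this section, algorithm (2)–(4) satisfies*

$$\mathbb E|\theta_n-\theta_*|^2\le Cn^{-\min\{\gamma,q\}},$$

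*and $\theta_n\to\theta_*$ with probability one. If (13) holds and $\sigma>0$, every procedure has worst-case mean square error at least $cn^{-\min\{\gamma,q\}}$ under these assumptions.*

Independent parameters satisfy (17) with $q=\gamma$, so the theorem contains the conclusion of [1]. The algorithm does not use $q$ or $\Gamma$.

*Proof.* Apply Theorem 1 with $\theta_t^*=\theta_*$ and $g_t=g$, so that $S_n=1$. Put $Y_t=\nabla F_t-g$. Summing (17) for each coordinate, and using condition 1 and (16), we get

$$\mathbb E|Y_t(x)|^2\le Ct^{-q},\qquad\mathbb E|Y_t(x)-Y_t(\theta_*)|^2\le Ct^{-q}|x-\theta_*|^2.$$

Consequently

$$\mathbb Eb_t^2\le2\,\mathbb E|Y_t(\theta_*)|^2+2\sum_{i\ge0}\sum_{x\in X_{t,i}}\mathbb E|Y_t(x)-Y_t(\theta_*)|^2\le Ct^{-q}\Big(1+\sum_{i\ge0}r_i^2\Big)\le Ct^{-q}.$$

The mean square bound now follows from (5).

Along $t_j=\lceil j^{2/q}\rceil$ the series $\sum_j\mathbb E|Y_{t_j}(x)|^2$ converges, so $Y_{t_j}(x)\to0$ with probability one. The averaged terms are bounded and $t_{j+1}/t_j\to1$. Hence $Y_t(x)\to0$ with probability one, and Theorem 1(b) applies.

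For the lower bound, use Gaussian noise and place the origin inside $\Theta$ as in Section 4. The bound $cn^{-\gamma}$ is that of [2]. It follows from the two-point argument above, applied to the fixed functions $\delta|x|^2$ and $\delta|x|^2+\psi(x)$ with $a=0$ and $H=ch_n$.

To obtain $cn^{-q}$, fix a nonzero $a\in\Theta$ and let $f_\tau(x)=\delta|x-\tau a|^2$ for $\tau\in\{0,1\}$. For each choice of sign, let $\Pi$ take the values $1/2$ and $(1\pm n^{-q/2})/2$ with equal probabilities. Given $\Pi$, let $\tau_1,\dots,\tau_n$ be independent Bernoulli variables with mean $\Pi$. Repeat this construction independently on later blocks of length $n$.

For distinct times in one block, the covariance in (17) is at most $4\operatorname{Var}\Pi=n^{-q}/4$. Across blocks it is zero. So (17) holds for both signs.

The two targets are $\theta_*=(1/2\pm n^{-q/2}/4)a$. On the event $\Pi=1/2$, which has probability $1/2$, the first $n$ measurements have the same law for both signs. The average of the two mean square errors is therefore at least $|a|^2n^{-q}/32$. ∎
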